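# NEAREST AND FARTHEST POINTS ALONG GENERIC LINES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $X$ be a nonempty closed bounded subset of a Banach space, and $E$ a subspace of finite dimension $d\ge1$. We ask whether, for generic $u$, *every* point of $u+E$ has a nearest, or a farthest, point in $X$. In $\ell^p$, $1<p<\infty$, this holds for all $X$ and $E$ if and only if $d<(p-1)\min(p,2)$ in the case of nearest points, and if and only if $d<2(p-1)$ in the case of farthest points. For lines of prescribed direction in $\ell^p$ or $L^p(0,1)$, the exact conditions are $p>(1+\sqrt5)/2$ and $p>3/2$. In $\ell^2$ both statements hold for lines and fail for planes. The positive results extend to the problems $\inf_x g(x)\pm\|u-x\|^p$ in uniformly convex spaces with uniformly convex dual, under smoothness assumptions of power type on the norm.

## 1. Asymptotic supports

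Throughout, $V$ is a real Banach space with dual $V^*$, and $\mathcal W$ is the family of its closed subspaces of finite codimension. For $\xi\in V^*$ and $W\in\mathcal W$, we write $\|\xi\|_W$ for the norm of the restriction of $\xi$ to $W$.

Ekeland and Lebourg [5] proved by one argument that the convex and the concave perturbed problems $\inf_x g(x)\pm\|u-x\|^p$ are solvable for all $u$ in a dense $G_\delta$ set. Does the set of solvable parameters contain whole lines, or whole planes, in generic position? This requires uncountably many problems to be solved at once, and we shall see that the answer depends on the sign (Theorem 4.4). In place of the local $\epsilon$-supports of [5], we use the following quantity.

**DEFINITION 1.1.** For a real function $F$ and $\tau>0$, set
$$\Delta_\tau F(u)=\inf_{W\in\mathcal W}\ \sup\{F(u+h)-F(u)\mid h\in W,\ \|h\|\le\tau\}.\tag{1.1}$$

It has three elementary properties.

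(1.2) If $F$ is concave and continuous, then $\Delta_\tau F=0$.

(1.3) If $F=\inf_x f_x$ is finite and $\Delta_\tau f_x(u)\le a$ for all $x$, then $\Delta_\tau F(u)\le a$.

(1.4) If $F$ is lipschitzian on bounded sets and $\Delta_\tau F<a$ on a compact set $K$, then there is a single $W\in\mathcal W$ such that $F(u+h)\le F(u)+a$ for $u\in K$, $h\in W$, $\|h\|\le\tau$.

For (1.2), take the kernel of a supergradient. For (1.3), choose $x$ almost optimal at $u$ before choosing $W$. For (1.4), note that the supremum in (1.1) is continuous in $u$, extract a finite cover of $K$, and intersect the corresponding subspaces.

Our assumption on the space involves an exponent $p>1$:

$(\mathrm H_p)$ *There is a constant $c$ such that $\Delta_\tau(\|\cdot\|^p)(u)\le c\tau^p$ for all $u\in V$ and $\tau>0$.*

**THEOREM 1.2.** *Let $V$ satisfy $(\mathrm H_p)$, and let $G$ be $C$-lipschitzian on the closed ball $B(\bar u,2r)$, with $C>0$. For every $\tau\in(0,r]$ there is a point $u\in B(\bar u,r)$ such that*
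$$\Delta_\tau(-G)(u)\le(1+cCr^{1-p})\,\tau^p .$$

**PROOF.** Put $H(u)=G(u)+Cr^{1-p}\|u-\bar u\|^p$ on $B(\bar u,2r)$. Choose $u$ with $H(u)\le H(\bar u)$ and $H(u)\le\inf H+\tau^p$. The first inequality and the Lipschitz condition give $\|u-\bar u\|\le r$. For $\|h\|\le\tau$, the second gives
$$G(u)-G(u+h)\le\tau^p+Cr^{1-p}\big(\|u-\bar u+h\|^p-\|u-\bar u\|^p\big).$$
Now apply $(\mathrm H_p)$. $\square$

The space $\ell^p$ satisfies $(\mathrm H_p)$ with $c=1$: take for $W$ the sequences whose first $n$ terms vanish, and let $n\to\infty$. The condition also holds whenever $N=\|\cdot\|^p$ is differentiable and
$$N(u+h)\le N(u)+\langle N'(u),h\rangle+c\|h\|^p\qquad\forall u,h\in V,\tag{1.5}$$
as one sees by taking $W=\ker N'(u)$. It is classical that (1.5) holds in Hilbert space with $p=2$, and in $L^q$, $1<q<\infty$, with $p=\min(q,2)$.

## 2. Application to pointwise infima along a subspace

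Let $X$ be a nonempty set and $f:V\times X\to\mathbb R$ a function, Fréchet-differentiable in its first variable with derivative $f'$, such that
$$F(u)=\inf_{x\in X}f(u,x)>-\infty\qquad\forall u\in V.\tag{2.1}$$
Let $E\subset V$ be a subspace of finite dimension $d\ge1$. We give it a euclidean norm $|\cdot|\ge\|\cdot\|$ and the corresponding Lebesgue measure. Fix $p>1$ and $\gamma\in[1,2]$. We assume that for every bounded set $B\subset V$ there is a constant $C>0$ with the following properties.

(2.2) The maps $f'(\cdot,x)$, $x\in X$, are bounded by $C$ and uniformly equicontinuous on $B$.

(2.3) $f(u+t,x)\le f(u,x)+\langle f'(u,x),t\rangle+C|t|^\gamma$ for $x\in X$, $t\in E$ and $u,u+t\in B$.

(2.4) $\Delta_\tau f(\cdot,x)(u)\le C\tau^p$ for $x\in X$, $u\in B$ and $0<\tau\le1$.

By (2.2), $F$ is lipschitzian on bounded sets. The other two conditions are one-sided, and hold automatically when the functions $f(\cdot,x)$ are concave.

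Denote by $T_\epsilon$ the set of points $v\in V$ for which there are $\theta>0$ and $W\in\mathcal W$ with
$$\sup\{\|f'(v,x)\|_W\mid f(v,x)\le F(v)+\theta\}<\epsilon.\tag{2.5}$$

**PROPOSITION 2.1.** *Each $T_\epsilon$ is open. If $v$ belongs to every $T_\epsilon$ and $f(v,x_n)\to F(v)$, then the sequence $f'(v,x_n)$ is relatively norm-compact in $V^*$.*

**PROOF.** Let $v$ satisfy (2.5). If $v'$ is close to $v$, then $f(v',x)\le F(v')+\theta/2$ implies $f(v,x)\le F(v)+\theta$, and $f'(v',x)$ is close to $f'(v,x)$ uniformly in $x$. Hence $v'\in T_\epsilon$.

For the second assertion, recall that $\|\xi\|_W$ is the distance from $\xi$ to the finite-dimensional space $W^\perp$. Thus, for each $\epsilon$, the bounded sequence $f'(v,x_n)$ eventually stays within $\epsilon$ of a finite-dimensional space. It is therefore totally bounded. $\square$

The next proposition is the main step. We regularize $F$ along $E$ and then integrate, so that a single point of $u+E$ outside $T_\epsilon$ has a definite effect on the integral.

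**PROPOSITION 2.2.** *Assume $(\mathrm H_p)$, (2.1)–(2.4), and $d<\gamma(p-1)$. For every closed ball $K$ of $E$ and every $\epsilon>0$, the set $\{u\mid u+K\subset T_\epsilon\}$ is open and dense in $V$.*

**PROOF.** It is open because $T_\epsilon$ is open and $K$ is compact.

To prove density, fix $\bar u\in V$ and $r\in(0,1]$. Let $C$ be the constant attached to the convex set $B=B(\bar u,2)+K$. Let $\omega\le2C$ be a common nondecreasing modulus of continuity of the maps $f'(\cdot,x)$ on $B$. For $\tau\in(0,r]$, put
$$a=\epsilon\tau/8,\qquad\delta=(a/C)^{1/\gamma},\qquad M=a/\delta^2 .$$
We take $\tau$ so small that $\delta\le1$ and $\omega(\sqrt{2\tau}+\tau)\le\epsilon/8$. Then $M=C\delta^{\gamma-2}\ge C$, and for all $k\in E$
$$C|k|^\gamma\le a+M|k|^2,\qquad \tau\,\omega(|k|+\tau)\le a+M|k|^2.\tag{2.6}$$
To check the first inequality, distinguish $|k|\le\delta$ from $|k|>\delta$. For the second, distinguish $|k|^2\le2\tau$ from $|k|^2>2\tau$.

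Let $K'$ be the set of points of $E$ within euclidean distance $1$ of $K$, and define
$$L(s,u)=\max_{t\in K}\big\{F(u+t)-3M|t-s|^2\big\},\qquad G(u)=\int_{K'}L(s,u)\,ds.$$
On $B(\bar u,2r)$, the function $G$ has Lipschitz constant at most $C\operatorname{vol}K'$, whatever $\tau$ is. Apply Theorem 1.2 to $G$, and then (1.3) and (1.4) to $F$ on $u+K$. We obtain $u\in B(\bar u,r)$ and $W\in\mathcal W$ such that, for $h\in W$ with $\|h\|\le\tau$,
$$G(u)-G(u+h)\le C_1\tau^p,\tag{2.7}$$
$$L(s,u)-L(s,u+h)\ge-2C\tau^p\qquad\forall s\in E.\tag{2.8}$$
Here $C_1$ does not depend on $\tau$. We claim that $u+K\subset T_\epsilon$ if $\tau$ is small enough.

Suppose that $v=u+t_0\notin T_\epsilon$ for some $t_0\in K$. Then (2.5) fails for $\theta=a$ and our $W$. Hence there are $x\in X$ and $h\in W$, with $\|h\|=\tau$, such that
$$f(v,x)\le F(v)+a,\qquad\langle f'(v,x),h\rangle\le-7a.$$
Let $\sigma\in E$ represent the restriction of $f'(v,x)$ to $E$, so that $|\sigma|\le C$. For $t=t_0+k\in K$, we get from (2.3) and (2.6)
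$$\begin{aligned}F(u+t+h)&\le f(v+k,x)+\langle f'(v,x),h\rangle+\tau\,\omega(|k|+\tau)\\&\le F(v)-4a+\sigma\cdot k+2M|k|^2 .\end{aligned}$$
Put $s_0=t_0-\sigma/(6M)$. Subtracting $3M|t-s|^2$ and expanding the square gives
$$\begin{aligned}F(u+t+h)-3M|t-s|^2&\le F(v)-3M|t_0-s|^2-4a+6M(s-s_0)\cdot k-M|k|^2\\&\le L(s,u)-4a+9M|s-s_0|^2.\end{aligned}$$
Taking the maximum over $t\in K$, we find
$$|s-s_0|\le\delta/3\ \Rightarrow\ L(s,u)-L(s,u+h)\ge3a.\tag{2.9}$$
This ball lies in $K'$, because $|s_0-t_0|\le1/6$. Integrate (2.9) over the ball and (2.8) over the rest of $K'$, and compare with (2.7). Since $a\delta^d$ is a constant multiple of $\tau^{1+d/\gamma}$, we obtain
$$\tau^{1+d/\gamma}\le C_2\tau^p,$$
with $C_2$ independent of $\tau$. As $1+d/\gamma<p$, this is false for small $\tau$. $\square$

**THEOREM 2.3.** *Assume $(\mathrm H_p)$, (2.1)–(2.4), and $d<\gamma(p-1)$. There is a dense $G_\delta$ subset $T$ of $V$ such that, whenever $u\in T$, $v\in u+E$ and $f(v,x_n)\to F(v)$, the sequence $f'(v,x_n)$ is relatively norm-compact in $V^*$.*

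**PROOF.** Intersect the sets of Proposition 2.2 for $\epsilon=1/n$ and $K=\{t\in E\mid|t|\le n\}$. Then apply Baire's theorem and Proposition 2.1. $\square$

**REMARK 2.4.** Suppose the assumptions hold for every one-dimensional $E$. The set of pairs $(u,e)$ with $u+[-n,n]e\subset T_{1/n}$ is open in $V\times V$, and it is dense by Proposition 2.2. The conclusion of Theorem 2.3 therefore holds on the whole line $u+\mathbb Re$ for a generic pair $(u,e)$.

## 3. Application to nearest and farthest points

In this section $V$ and $V^*$ are uniformly convex, and $N=\|\cdot\|^p$. Let $X$ be a nonempty closed bounded subset of $V$, and let $g:X\to\mathbb R$ be lower semicontinuous and bounded from below. We consider the problems of [5, Propositions 3.14 and 3.16]:
$$(P_v^\pm)\qquad\inf_{x\in X}\ g(x)\pm\|v-x\|^p.$$

**LEMMA 3.1.** *The derivative $N'$ is a homeomorphism of $V$ onto $V^*$, bounded and uniformly continuous on bounded sets.*

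**PROOF.** By [5, Lemma 3.9], the norms of $V$ and $V^*$ have Fréchet-derivatives $j$ and $j^*$ away from the origin, uniformly continuous on closed bounded sets which avoid it. We have $N'(u)=p\|u\|^{p-1}j(u)$, and the inverse map is $\xi\mapsto(\|\xi\|/p)^{1/(p-1)}j^*(\xi)$. Both tend to zero at the origin. $\square$

**THEOREM 3.2.** *Let $V$, $X$ and $g$ be as above, let $V$ satisfy $(\mathrm H_p)$, and let $E$ be a subspace of dimension $d$. According to the sign, make the following assumption:*

(3.1) *for $(P^-)$: $d<2(p-1)$;*

(3.2) *for $(P^+)$: $d<\gamma(p-1)$, where $\gamma\in(1,2]$ is such that, for $u\in V$ and $t\in E$ in any bounded set, $N(u+t)\le N(u)+\langle N'(u),t\rangle+C|t|^\gamma$, with $C$ depending on that set.*

*Then there is a dense $G_\delta$ subset $T$ of $V$ such that, for every $u\in T$ and every $v\in u+E$, the problem $(P_v^\pm)$ has a nonempty compact set of optimal solutions. Moreover, each of its minimizing sequences has a subsequence converging to one of them.*

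**PROOF.** Take $f(u,x)=g(x)\pm N(u-x)$. Condition (2.1) is clear, and (2.2) follows from Lemma 3.1. With the minus sign, $f(\cdot,x)$ is concave, so (2.3) holds with $\gamma=2$ and (2.4) follows from (1.2). With the plus sign, (2.3) and (2.4) follow from (3.2) and $(\mathrm H_p)$.

Let $T$ be given by Theorem 2.3, and let $(x_n)$ be minimizing at a point $v\in T+E$. A subsequence of $N'(v-x_n)$ converges, so by Lemma 3.1 a subsequence of $(x_n)$ converges. Its limit lies in $X$ and is optimal by lower semicontinuity. Applying this to sequences of optimal solutions gives compactness. $\square$

**COROLLARY 3.3.** *Let $1<p<\infty$, let $X\subset V$ be nonempty, closed and bounded, and let $\dim E=d$. For all $u$ in a dense $G_\delta$ set, every point of $u+E$ has a nearest, respectively a farthest, point in $X$, under the following conditions:*

| $V$ | nearest points | farthest points |
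|---|---|---|
| Hilbert space | $d=1$ | $d=1$ |
| $\ell^p$ | $d<(p-1)\min(p,2)$ | $d<2(p-1)$ |
| $L^p(0,1)$, with $d=1$ | $p>(1+\sqrt5)/2$ | $p>3/2$ |

**PROOF.** Take $g=0$. In $\ell^p$, the map $N'$ is Hölder continuous of order $\min(p,2)-1$ on bounded sets, so we may take $\gamma=\min(p,2)$. In $L^p$, apply Theorem 3.2 with the exponent $p_0=\min(p,2)$ and with $\gamma=p_0$, using (1.5). The conditions become $p_0(p_0-1)>1$ and $2(p_0-1)>1$. Hilbert space is treated in the same way, with $p_0=2$. $\square$

For nearest points, $X$ need not be bounded: apply the corollary to the nonempty sets $X\cap B(0,n)$ and intersect the resulting $G_\delta$ sets.

## 4. Sharpness of the exponents

We now show that these conditions cannot be weakened, even to equalities. Fix $1<p<\infty$, and put
$$m=\max(1,p-1),\qquad s=p/m>1.$$
The borderline cases rest on the following lemma. The obvious candidate $\Phi_n(b)=b_1^p+\dots+b_n^p$ gives only a weak-type version of (4.2), so it has to be corrected without losing convexity.

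**LEMMA 4.1.** *For every $\eta>0$ there are a constant $C$ and convex functions $\Theta_n:\mathbb R_+^n\to\mathbb R_+$, nondecreasing in each variable, with the following properties. For a nonnegative sequence $b\in\ell^p$, put $\Phi_0(b)=0$ and $\Phi_n(b)=\Theta_n(b_1^m,\dots,b_n^m)$. Then $\Phi_n(b)$ is nondecreasing in $n$, and its limit $\Phi(b)$ satisfies*
$$\Phi(b)\le C\|b\|_p^p,\tag{4.1}$$
$$\sum_{n\in J(b)}b_n^{p-1}\le\eta,\qquad\text{where } J(b)=\{n\ge1\mid\Phi_{n-1}(b)+b_n>\Phi(b)\}.\tag{4.2}$$

**PROOF.** Replacing $\Phi_n(b)$ by $\nu\Phi_n(b/\nu)$ multiplies $\eta$ by $\nu^{p-1}$. It is thus enough to treat one value of $\eta$.

*Construction.* Fix $\alpha\in(1,s)$, and let $\psi(\sigma)=\sqrt\sigma/(1+\sqrt\sigma)$. The functions $\psi$, $\sigma\psi'$ and $\sigma^2\psi''$ are bounded, $\psi'$ is positive and decreasing, and
$$\psi'(\sigma)\ge1/(8\sqrt\sigma)\qquad\text{for }0<\sigma\le1.\tag{4.3}$$
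For $\kappa\in(0,1]$ and $a,z>0$, set
$$\varphi(a,z)=a^pz^{1-\alpha}\big(1+\kappa\psi(z^\alpha/a)\big),\qquad\varphi(0,z)=0.$$
Regard $\varphi$ as a function of $(y,z)$, where $y=a^m$. Then, uniformly in $y,z>0$,
$$\frac1{y^sz^{1-\alpha}}\begin{pmatrix}y^2\varphi_{yy}&yz\varphi_{yz}\\ yz\varphi_{yz}&z^2\varphi_{zz}\end{pmatrix}=\begin{pmatrix}s(s-1)&s(1-\alpha)\\ s(1-\alpha)&\alpha(\alpha-1)\end{pmatrix}+O(\kappa).$$
The constant matrix is positive definite, its determinant being $s(\alpha-1)(s-\alpha)$. Similarly, $y\varphi_y$ and $z\varphi_z$, divided by $y^sz^{1-\alpha}$, equal $s+O(\kappa)$ and $1-\alpha+O(\kappa)$. We fix $\kappa$ so small that $\varphi$ is convex in $(a^m,z)$, nondecreasing in $a$ and nonincreasing in $z$. These properties extend to $a=0$ by continuity.

Write $S=z^\alpha$ and $\rho=\varphi(a,z)/z$, so that
$$a^p/S\le\rho\le2a^p/S.\tag{4.4}$$
Whenever $\rho<1$, define
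$$R_a(S)=(z-\varphi(a,z))^\alpha=S(1-\rho)^\alpha.$$
This is an increasing $C^1$ bijection from an open half-line onto $(0,\infty)$. Given $b$, put
$$S_1(\lambda)=\lambda\quad(\lambda>0),\qquad S_{n+1}(\lambda)=R_{b_n}(S_n(\lambda)).$$
Then $S_{n+1}$ is also an increasing bijection from an open half-line onto $(0,\infty)$. We define $\Phi_n(b)$ to be the left endpoint of that half-line. It depends only on $b_1,\dots,b_n$, and it is nondecreasing in $n$.

*Convexity.* By monotonicity, $\lambda>\Phi_n(b)$ if and only if there are positive numbers $z_1=\lambda^{1/\alpha},z_2,\dots,z_{n+1}$ with
$$z_{j+1}+\varphi(b_j,z_j)\le z_j\qquad(1\le j\le n).$$
These constraints are jointly convex in the $b_j^m$ and the $z_j$, and they persist when the $b_j$ decrease. Hence $\Theta_n^{1/\alpha}$ is convex and nondecreasing, and so is $\Theta_n$.

*Proof of (4.1).* If $S>2\alpha a^p$, then (4.4) shows that $R_a(S)$ is defined and that $R_a(S)\ge S(1-\alpha\rho)\ge S-2\alpha a^p$. So all the $S_n(\lambda)$ are defined when $\lambda>2\alpha\|b\|_p^p$.

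*Proof of (4.2).* Put $k_a(S)=\alpha\kappa a^{p-1}\psi'(S/a)$ for $a>0$, and $k_0=0$. We have $\varphi_z=-(\alpha-1)\rho+k_a(S)$. The inequality $1+x\le e^x$ then gives
$$0<R_a'(S)=(1-\rho)^{\alpha-1}\big(1+(\alpha-1)\rho-k_a(S)\big)\le e^{-k_a(S)}.\tag{4.5}$$
Fix $\lambda>\Phi(b)$, and consider the nonincreasing sequence
$$\zeta_n=\exp\Big(-\tfrac12\sum_{j<n}k_{b_j}(S_j(\lambda))\Big),\qquad\zeta_1=1.$$
Each $k_a$ is nonincreasing and each $S_j$ is increasing. So (4.5) and the chain rule give $S_n'\le\zeta_n^2$ on $(\Phi_{n-1}(b),\lambda]$. Since $S_n$ tends to zero at the left endpoint,
$$S_n(\lambda)\le\zeta_n^2\,(\lambda-\Phi_{n-1}(b)).$$
Also $S_n(\lambda)>b_n^p$, by (4.4) and the fact that $S_{n+1}(\lambda)$ is defined. Hence every $n$ with $\Phi_{n-1}(b)+b_n>\lambda$ satisfies
$$b_n^{p-1}<S_n(\lambda)/b_n<\zeta_n^2\le1.$$
For such $n$, (4.3) yields $\zeta_{n+1}\le\zeta_ne^{-x}$, where $x=\kappa b_n^{p-1}/(16\zeta_n)\le1$. As $1-e^{-x}\ge x/2$, it follows that
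$$\zeta_n-\zeta_{n+1}\ge\kappa b_n^{p-1}/32.$$
The sum of $b_n^{p-1}$ over these indices is therefore at most $32/\kappa$. Letting $\lambda$ decrease to $\Phi(b)$ proves (4.2) with $\eta=32/\kappa$. $\square$

Each $\Theta_n$ is continuous, since $\Theta_n(|y_1|,\dots,|y_n|)$ is a finite convex function on $\mathbb R^n$. The next lemma turns its tangent planes into distance functions. From now on, the upper sign refers to nearest points and the lower sign to farthest points.

**LEMMA 4.2.** *Let $w\ne0$ be a point of a Banach space, let $q\ge0$, and fix a sign. There is a point $y$ such that*
$$v\mapsto\pm\|v-y\|^p+\|v\|^p+q\|v\|^m\tag{4.6}$$
*attains its minimum at $w$, and $\|w-y\|^p\le2^{p/(p-1)}\big(\|w\|^p+q^{p/(p-m)}\big)$.*

**PROOF.** Put $a=\|w\|$, define $\rho\ge a$ by
$$p\rho^{p-1}=pa^{p-1}+qma^{m-1},\tag{4.7}$$
and take $y=w\pm\rho w/a$. Then $\|w-y\|=\rho$ and $\rho^{p-1}\le2\max(a,q^{1/(p-m)})^{p-1}$, which gives the estimate. Write $b=\|v\|$.

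With the upper sign, (4.6) is at least $|a+\rho-b|^p+b^p+qb^m$, with equality at $v=w$. This is a convex function of $b$, and by (4.7) its derivative vanishes at $a$.

With the lower sign, put $l=\rho-a=\|y\|$. Then (4.6) is at least $-(b+l)^p+b^p+qb^m$, again with equality at $v=w$. For $b>0$, the derivative of this function has the sign of
$$qm-p\,\frac{(b+l)^{p-1}-b^{p-1}}{b^{m-1}},$$
which vanishes at $a$ by (4.7). The quotient is nonincreasing in $b$. For $p\le2$ this follows from the concavity of $b^{p-1}$. For $p>2$ the quotient equals $b\big((1+l/b)^{p-1}-1\big)$, and we use the convexity of $(1+z)^{p-1}$. So the minimum is at $a$. $\square$

Now let $V$ be the $\ell^p$-sum of nonzero separable Banach spaces $V_0,V_1,V_2,\dots$, and write $u=(u_0,u_1,\dots)$. Given a sign and an exponent $\gamma>0$, we assume the following about $V_0$. There are real numbers $\lambda,\mu$ such that every neighbourhood of the origin in $V_0$ contains an open ball $U_0$ on which, for some $c>0$,
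$$\pm\big(\|v-\lambda w\|^p-\|w-\lambda w\|^p\big)+\mu\big(\|v\|^p-\|w\|^p\big)\ge c\|v-w\|^\gamma\qquad\forall v,w\in U_0.\tag{4.8}$$

**PROPOSITION 4.3.** *Under these assumptions, let $E\subset V_0$ have finite dimension $d\ge\gamma(p-1)$. There are a countable closed bounded set $X\subset V$ and a nonempty open set $U\subset V$ with the following property. For every $u\in U$, there is a set of $t\in E$ of positive measure for which $u+t$ has no nearest (respectively, no farthest) point in $X$.*

**PROOF.** *Choice of constants.* Fix $r_0\in(0,1)$ with $2p(2r_0)^{p-1}\le1$, and put $\beta=r_0^p/8$. In any normed space,
$$\|v\|,\|e\|\le r_0\ \Rightarrow\ \big|\,\|v-e\|^p-\|v\|^p-\|e\|^p\big|\le\|v\|.\tag{4.9}$$
Choose $U_0$ as in (4.8), so near the origin that $(|1-\lambda|^p+|\mu|)\|w\|^p\le\beta$ on it. Call its center $\bar v$ and its radius $2\rho$.

Next choose $\eta>0$ so small that, whenever $\sum b_n^{d/\gamma}\le\eta$, subsets of $E$ with diameters at most $2(b_n/c)^{1/\gamma}$ cover at most half the measure of $\{t\in E\mid\|t\|<\rho\}$. Apply Lemma 4.1 with this $\eta$. For $u\in V$ put $b(u)=(\|u_1\|,\|u_2\|,\dots)$, and write $\Phi_n(u)$, $\Phi(u)$, $J(u)$ for the objects attached to $b(u)$. Finally, for an $r\in(0,r_0]$ to be fixed below, set
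$$\Omega=\{u\mid u_0\in U_0,\ \|b(u)\|_p<r\},\qquad A(u)=\mu\|u_0\|^p+\|b(u)\|_p^p.$$

*Construction of $X$.* Choose points $w^n\in\Omega$, $n\ge1$, such that $w^n_j\ne0$ for $1\le j<n$, $w^n_j=0$ for $j\ge n$, and every point of $\Omega$ is a cluster point of $(w^n)$. To do so, list a countable dense set with infinite repetitions, truncate the $n$th term, and move it by less than $1/n$.

Let $q^n$ be a subgradient of $\Theta_{n-1}$ at $(\|w^n_j\|^m)_{1\le j<n}$. Its coordinates are nonnegative. By (4.1), we have $q^n\cdot k\le C(2r^m)^s$ for every $k\ge0$ with $\|k\|_s\le r^m$. The exponent conjugate to $s$ is $p/(p-m)$, so
$$\sum_j(q^n_j)^{p/(p-m)}\le C'r^p,\tag{4.10}$$
with $C'$ independent of $n$ and $r$.

Define $y^n\in V$ as follows. Put $y^n_0=\lambda w^n_0$, and $y^n_j=0$ for $j\ge n$. For $1\le j<n$, obtain $y^n_j$ from Lemma 4.2 applied to $w^n_j$ and $q^n_j$. Set
$$H_n(u)=\pm\|u-y^n\|^p+A(u)+\Phi_{n-1}(u),\qquad c_n=H_n(w^n).$$
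Then
$$H_n(u)\ge c_n+c\|u_0-w_0^n\|^\gamma\qquad\forall u\in\Omega.\tag{4.11}$$
Indeed, once $\Theta_{n-1}$ is replaced by its tangent plane, the coordinates separate. Coordinate $0$ is handled by (4.8), and the coordinates $1\le j<n$ by Lemma 4.2. Each remaining coordinate contributes $\|u_j\|^p\pm\|u_j\|^p\ge0$, which vanishes at $w^n$.

By (4.10) and the estimate in Lemma 4.2, the sequence $(y^n)$ is bounded, and $|c_n|\le\beta+C''r^p$ with $C''$ independent of $n$ and $r$. Fix $r$ so that $C''r^p\le\beta$. Choose $e^n\in V_n$ with
$$\|e^n\|^p=4\beta\mp c_n\pm\beta/n\in[\beta,7\beta],$$
and put $x^n=y^n+e^n$ and $X=\{x^n\mid n\ge1\}$. For $k<n$, the $n$th coordinate shows that $\|x^n-x^k\|^p\ge\beta$. Thus $X$ is closed, and it is bounded.

*The extremum is not attained.* We have to minimize $D_n(u)=\pm(\|u-x^n\|^p-4\beta)$ over $n$. By construction,
$$D_n(w^n)=-A(w^n)-\Phi_{n-1}(w^n)+\beta/n.$$
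Let $u\in\Omega$, and take a subsequence along which $w^n\to u$. Along it, $D_n(u)-D_n(w^n)\to0$, and $\liminf\Phi_{n-1}(w^n)\ge\Phi_k(u)$ for every $k$. Therefore
$$\inf_nD_n(u)\le-A(u)-\Phi(u).\tag{4.12}$$
On the other hand, (4.9) and (4.11) give
$$D_n(u)\ge-A(u)-\Phi_{n-1}(u)-\|u_n\|+c\|u_0-w_0^n\|^\gamma+\beta/n.$$
For $n\notin J(u)$, this is strictly greater than $-A(u)-\Phi(u)$. The same is true for all $n$, provided that
$$c\|u_0-w_0^n\|^\gamma\ge\|u_n\|\qquad\forall n\in J(u).\tag{4.13}$$
In view of (4.12), the infimum is not attained at any $u\in\Omega$ satisfying (4.13).

Now take $U=\{u\in\Omega\mid\|u_0-\bar v\|<\rho\}$. Let $u\in U$ and $t\in E$ with $\|t\|<\rho$. Then $u+t\in\Omega$, and $J(u+t)=J(u)$ because only coordinate $0$ changes. For a given $n\in J(u)$, the values of $t$ for which $u+t$ violates (4.13) form a set of diameter at most $2(\|u_n\|/c)^{1/\gamma}$. Since $\|u_n\|\le1$ and $d/\gamma\ge p-1$, (4.2) gives
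$$\sum_{n\in J(u)}\|u_n\|^{d/\gamma}\le\eta.$$
By the choice of $\eta$, the point $u+t$ satisfies (4.13) for at least half of these $t$, in measure. $\square$

We can now give the complete answer.

**THEOREM 4.4.** *Let $1<p<\infty$. Let either $V=\ell^p$ and $d\ge1$, or $V=L^p(0,1)$ and $d=1$. The following properties are equivalent:*

(4.14) *for every nonempty closed bounded $X\subset V$ and every $d$-dimensional subspace $E$, there is a dense $G_\delta$ set of $u$ such that every point of $u+E$ has a nearest point in $X$;*

(4.15) *the same statement holds with a dense set of $u$;*

(4.16) $d<(p-1)\min(p,2)$.

*For farthest points, the same equivalence holds with (4.16) replaced by $d<2(p-1)$.*

**PROOF.** By Corollary 3.3, it remains to disprove (4.15) when the inequality fails. For $L^p$ this concerns only $p<2$. Write $\ell^p$ as the $\ell^p$-sum of $V_0=\ell^p_d$ and of copies of $\mathbb R$. Write $L^p(0,1)$ as the $\ell^p$-sum of the $L^p$ spaces of a sequence of disjoint intervals. By Proposition 4.3, it is enough to verify (4.8) with $\gamma=\min(p,2)$ for the upper sign, and with $\gamma=2$ for the lower sign.

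For the upper sign and $p\le2$, take $\lambda=1$ and $\mu=0$. The left-hand side of (4.8) is then $\|v-w\|^p$.

In the other cases, put $I(v,w)=\|v\|^p+\|w\|^p-2\|(v+w)/2\|^p$. For the upper sign, the choice $\lambda=2$, $\mu=1$ makes the left-hand side equal to $I(v,2w-v)$. For the lower sign, the choice $\lambda=-1$, $\mu=2^{p-1}$ makes it equal to $2^{p-1}I(v,w)$. It thus suffices to have $I(v,w)\ge c\|v-w\|^2$ on balls arbitrarily near the origin, with $c$ depending on the ball. We then take for $U_0$ the concentric ball of one third the radius.

In $\ell^p_d$, this inequality holds near any point with nonzero coordinates, where $\|\cdot\|^p$ has a continuous positive definite Hessian. In $L^p$ with $p<2$, it holds on the unit ball, since Taylor's formula and Hölder's inequality give
$$I(v,w)\ge c_p\int|v-w|^2(|v|+|w|)^{p-2}\ge c_p\|v-w\|^2\,\big\||v|+|w|\big\|^{p-2}.\qquad\square$$

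These counterexamples use special directions $E$. For nearest points in $\ell^p$ and $p$ strictly below the threshold, a generic choice of direction does not help (compare Remark 2.4).

**PROPOSITION 4.5.** *Let $1<p<(1+\sqrt5)/2$. There are a closed bounded set $X\subset\ell^p$ and a nonempty open set of pairs $(u,a)$ such that each segment $u+[-1,1]a$ contains a point with no nearest point in $X$.*

**PROOF.** Let $(e_j)_{j\ge0}$ be the canonical basis. Take a bounded sequence $w^n\in\operatorname{span}(e_0,\dots,e_{n-1})$ which clusters at every point of $B(0,3)$. Let $X$ consist of the points $x^n=w^n+(1+1/n)e_n$. As before, $X$ is closed, and every $v\in B(0,3)$ is at distance at most $1$ from it. If $x^n$ is nearest to $v$, then $\|v-x^n\|\le1$, and the inequality $|z|^p\ge1+p(z-1)$ gives
$$|v_0-w_0^n|^p+\sum_{j>n}|v_j|^p<p|v_n|.\tag{4.17}$$

Let $\|u\|+\|a-e_0\|<\theta_0$, where $\theta_0\le1/2$ is a power of $2$. For $n\ge1$ put $b_n=|u_n|+|a_n|$, and let $Z_n$ be the set of $t\in[-1,1]$ for which $v=u+ta$ satisfies (4.17). It is empty if $b_n=0$, and its measure is at most $4(pb_n)^{1/p}$.

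The hypothesis on $p$ allows us to fix $\epsilon>0$ with $\epsilon'=1/p+1-p-\epsilon>0$. For each power $\theta\le\theta_0$ of $2$, consider the finitely many $n$ with $\theta/2<b_n\le\theta$. Put $k=\lceil\theta^{1-p-\epsilon}\rceil$. The last $k$ of these indices, or all of them if there are fewer, contribute sets $Z_n$ of total measure $O(\theta^{\epsilon'})$.

If there are earlier indices in this class, let $Q$ be the coordinate projection onto the last $k$. By (4.17), the earlier sets $Z_n$ all lie in the interval
$$\{t\in[-1,1]\mid\|Qu+tQa\|^p\le p\theta\}.$$
If its length is $l>0$, comparing its endpoints gives $\|Qu\|+\|Qa\|=O(\theta^{1/p}/l)$. But $\|Qu\|+\|Qa\|\ge k^{1/p}\theta/2$, so $l=O(\theta^{\epsilon/p})$.

All implied constants depend only on $p$. Summing over $\theta$, we see that $\bigcup Z_n$ has measure less than $2$ when $\theta_0$ is small. $\square$

We have not decided whether Proposition 4.5 holds at $p=(1+\sqrt5)/2$, nor what happens in $L^p(0,1)$ when $p>2$ and $d\ge2$.

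It remains to place these results among earlier ones. The case of a single point, $E=\{0\}$, goes back to Stečkin [16], Edelstein [4] and Asplund [1]. It was extended by Lau [8], [9], and treated for both signs together in [5], whose scheme of open dense sets $T_\epsilon$ we have followed. De Blasi, Myjak and Papini [3] showed that in a uniformly convex space the exceptional set for nearest points is $\sigma$-porous. This cannot give Corollary 3.3, since Preiss and Tišer [15] constructed $\sigma$-porous sets whose complement is null on every line. Lindenstrauss and Preiss [10] proved that continuous convex functions on spaces with separable dual are Fréchet-differentiable at almost every point of a generic infinite-dimensional $C^1$ surface. There the surface may bend and a null set is discarded, whereas here only translations are allowed and no point is discarded. For nonconvex parametric problems, Topalova and Zlateva [17] obtain one perturbation which works on a residual set of parameters. We know of no published result giving generic existence at every point of a line for arbitrary closed bounded sets, even in $\ell^2$.

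Several of our tools are borrowed. Condition $(\mathrm H_p)$ is a form of asymptotic uniform smoothness, whose use in differentiability is developed in [6]. A relation between its power type and the dimension of surfaces is central to [11]. Theorem 1.2 is an elementary relative of the Borwein–Preiss principle [2]. The function $L$ is a quadratic sup-convolution as in [7], and the passage from $t_0$ to $s_0$ is Minty's change of variable [14]. Placing a bump in a new coordinate above each term of a dense sequence is in the spirit of [12], [13] and [15]. The contributions of this paper are the integral argument of Proposition 2.2, the convex functions of Lemma 4.1, and the exact thresholds they yield. In particular, the two signs treated together in [5] behave differently along lines of $\ell^p$ and $L^p(0,1)$ exactly when $3/2<p\le(1+\sqrt5)/2$.
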